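# The price of dropping the bias correction in robust estimation of high order derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

The kernel $M$-estimator of Härdle and Gasser for the derivative of order $\nu$ of a regression function is in general inconsistent when $\nu>2$. Boente and Rodriguez repaired it with a correction term. We ask how robust it can be if, instead, the score is chosen to make the correction unnecessary at a given error density $f$. We answer this for a class of smooth symmetric densities that contains all smooth normal scale mixtures and all smooth symmetric infinitely divisible laws. Let $d_\nu$ be the $L^2$ distance from $f$ to the span of its first $\nu-1$ derivatives. If $d_\nu\not\to0$, the least gross-error sensitivity stays bounded in $\nu$. Otherwise it is asymptotic to $1/(2d_\nu^2)$, whether or not the score is required to be monotone. This gives $\sqrt{2\nu}$ for normal errors and $(2/\pi)\log\nu$ for Cauchy errors. For normal and logistic errors, the optimal monotone score is found exactly for every $\nu$.

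*AMS Subject Classification:* Primary 62G35, Secondary 62G08, 41A17, 42C05.

*Key words and phrases:* Christoffel Function, Derivative Estimation, Gaussian Quadrature, Gross-Error Sensitivity, Kernel Weights.

## 1 Introduction

Härdle and Gasser (1985) estimated derivatives of a regression function by applying a derivative kernel to residuals transformed by a bounded score $\psi$. Boente, Fraiman and Meloche (1997) used the second derivative version to select bandwidths. Boente and Rodriguez (2006) showed that from the third derivative on, an asymptotic bias appears, and they removed it by plugging in estimates of lower derivatives. Local polynomial $M$-estimators, as in Fan, Hu and Truong (1994), avoid the problem by fitting all the derivatives jointly.

The correction of Boente and Rodriguez is a combination of terms with coefficients $E\psi^{(j)}(u)$, for odd $j$ between $3$ and $\nu$, where $u$ is the error. These coefficients depend on a score that we are free to choose. They all vanish for the unbounded score $\psi(x)=x$. Can a bounded score cancel them, and how large must it be?

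For $\nu\le2$ there is no constraint, and minimizing the gross-error sensitivity of Hampel (1974) leads to the median. We determine the minimum asymptotically as $\nu\to\infty$, with its exact constant, for the smooth error laws described in Section 3. The answer is governed by the smoothness of the error density. For example, the slash and Cauchy densities both have tails of order $x^{-2}$, yet their minima grow like $\sqrt{2\nu}$ and $(2/\pi)\log\nu$. For symmetric stable laws of index below one, a single bounded score cancels the coefficients of all orders.

We know of no earlier treatment of this minimum, but several lines of work are close. The constraints are those behind the variance bounds of Bhattacharyya (1946). Kamath et al. (2023) used analyticity to show that, in exponential families, local unbiasedness implies global unbiasedness. Quantitative quasi-analyticity, developed by Bang (1953), Nazarov, Sodin and Volberg (2004) and Koehler and Wu (2025), controls a function with a zero of high order through bounds on its derivatives. Here we need matching upper and lower bounds for convolutions with one given density. The extremal quantity that describes our answer arises in Dette and Zhigljavsky (2021) as the variance of a linear estimator. The logistic case amounts to flattening a sum of shifted hyperbolic tangents, a device known in circuit design (Gilbert, 1998).

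Our proof uses the universality theorem of Eichinger, Lukić and Simanek (2021), together with a weighted Bernstein inequality. Such inequalities are surveyed by Lubinsky (2007), and Ganzburg (2021) obtained sharp constants by passing to entire functions. Our weights need not be log-concave, so we derive the inequality we need from a parallelogram inequality for characteristic functions.

Section 2 identifies the scores that need no correction. Section 3 contains the main result, and Section 4 gives exact optimal scores and their efficiency. Section 5 discusses the consequences. The proofs are collected in the Appendix.

## 2 Estimation of the derivative of order ν without correction

Consider the model
$$y_i=\varphi(t_i)+u_i,\qquad t_i=i/n,\quad 1\le i\le n,$$
where the $u_i$ are i.i.d. with a symmetric density $f$. Throughout, $f$ is *smooth*, meaning that it is infinitely differentiable with integrable derivatives. The scale is known and is absorbed in $f$.

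A *score* is a bounded odd Borel function $\psi$. Put
$$\Lambda(\theta)=E\psi(u_1+\theta),\qquad \lambda_j=\Lambda^{(j)}(0)=(-1)^j\int\psi f^{(j)} .$$
Then $\lambda_j=0$ for even $j$. We normalize scores by $\lambda_1=1$, so that $\|\psi\|_\infty$ is the gross-error sensitivity. A score is **$\nu$-flat** if
$$\Lambda(\theta)=\theta+O(|\theta|^{\nu+1}),\qquad\text{that is,}\qquad \lambda_1=1,\quad\lambda_2=\dots=\lambda_\nu=0 .\tag{1}$$
It is *regular* if $\psi'$ is a strictly positive Schwartz function. Regular scores satisfy conditions C.8 and C.9 of Boente and Rodriguez (2006).

Given a preliminary estimate $\widehat\varphi(t)$, the Härdle–Gasser estimator is
$$T_n=\frac{\sum_i w_{ni}^{(\nu)}\,\psi(y_i-\widehat\varphi(t))}{\sum_i w_{ni}^{(0)}\,\psi'(y_i-\widehat\varphi(t))},\qquad w_{ni}^{(j)}=\frac1{nh^{j+1}}K^{(j)}\Big(\frac{t-t_i}{h}\Big).$$
We study it under the following conditions.

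**C.1.** $\varphi\in C^\nu[0,1]$, $0<t<1$ and $\widehat\varphi(t)\xrightarrow{p}\varphi(t)$.

**C.2.** $K\in C^{\nu+1}(\mathbb R)$ is even, vanishes outside $[-1,1]$ and has integral one.

**C.3.** $h\to0$ and $r_n=(nh^{2\nu+1})^{1/2}\to\infty$.

The next statement adapts the calculations of Boente and Rodriguez (2006) to the uncorrected estimator.

**Theorem 2.1.** *Let $\psi$ be regular with $\lambda_1=1$, and assume **C.1** to **C.3**.*

*(a) We have*
$$T_n\xrightarrow{p}D_\nu\varphi(t):=\frac{d^\nu}{ds^\nu}\Lambda\big(\varphi(s)-\varphi(t)\big)\Big|_{s=t}.$$
*This limit equals $\varphi^{(\nu)}(t)$ for every $\varphi$ if and only if $\psi$ is $\nu$-flat.*

*(b) If moreover $\psi$ is $\nu$-flat, $\varphi\in C^{\nu+2}[0,1]$, $r_nh^2\to0$ and $r_n(\widehat\varphi(t)-\varphi(t))\xrightarrow{p}0$, then*
$$r_n\big(T_n-\varphi^{(\nu)}(t)\big)\xrightarrow{\mathcal D}N\Big(0,\;E\psi^2(u_1)\int (K^{(\nu)})^2\Big).$$

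## 3 Gross-error sensitivity

Define
$$\gamma_\nu=\inf\{\|\psi\|_\infty:\psi\text{ is }\nu\text{-flat}\},$$
and let $\gamma_\nu^\uparrow\ge\gamma_\nu$ be the same infimum over nondecreasing scores. We compare both with
$$\tau_\nu=\frac1{2d_\nu^2},\qquad d_\nu^2=\min_{c_1,\dots,c_{\nu-1}}\int\big(f+c_1f'+\dots+c_{\nu-1}f^{(\nu-1)}\big)^2 .\tag{2}$$
The sequence $\tau_\nu$ is nondecreasing, and it can be computed from the numbers $\int(f^{(j)})^2$.

Let $W$ be the characteristic function of $f$. We impose two conditions on it.

**E.1.** $W=Ue^{-Q}$, where $U$ and $1/U$ are Fourier transforms of finite signed measures.

**E.2.** $Q$ is even, nonnegative and of class $C^2$, with $Q(0)=0$ and
$$Q(a+b)+Q(a-b)\le2Q(a)+2Q(b)\qquad\text{for all }a,b\in\mathbb R.\tag{3}$$

**Remark 3.1.** Lemma P.1 shows that these conditions hold for every normal scale mixture and every symmetric infinitely divisible law with a smooth density. No moments are required. This covers the normal, contaminated normal, slash, Student, logistic and symmetric stable laws (for the logistic, see Andrews and Mallows, 1974).

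**Theorem 3.1.** *Let $f$ be a smooth symmetric density satisfying **E.1** and **E.2**.*

*(a) There is a constant $C$ with $\gamma_\nu^\uparrow\le C\tau_\nu$ for all $\nu$. The infimum $\gamma_\nu^\uparrow$ does not change if only regular scores are allowed.*

*(b) If $\tau_\nu$ is bounded, then one nondecreasing score is $\nu$-flat for every $\nu$.*

*(c) If $\tau_\nu\to\infty$, then*
$$\lim_{\nu\to\infty}\frac{\gamma_\nu}{\tau_\nu}=\lim_{\nu\to\infty}\frac{\gamma_\nu^\uparrow}{\tau_\nu}=1 .$$
*Moreover, if $\psi_\nu$ is nondecreasing and $\nu$-flat with $\|\psi_\nu\|_\infty/\tau_\nu\to1$, then $\psi_\nu(\tau_\nu x)/\tau_\nu$ converges uniformly to Huber's score $\max\{-1,\min(1,x)\}$.*

*Case (c) occurs exactly when the Hamburger moment problem for $W^2(\omega)\,d\omega$ is determinate.*

**Corollary 3.1.** *Under the conditions of Theorem 3.1, suppose that $-\log W(\omega)\sim|c\,\omega|^\alpha$ as $|\omega|\to\infty$, with $c>0$ and $0<\alpha\le2$. If $\alpha<1$, then $\gamma_\nu^\uparrow$ is bounded. Otherwise*
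$$\gamma_\nu\sim\gamma_\nu^\uparrow\sim\begin{cases}\dfrac{2c}{\pi}\log\nu,&\alpha=1,\\[2mm] \dfrac{c\,\alpha}{\alpha-1}\,\beta_\alpha^{1/\alpha}\,\nu^{1-1/\alpha},&1<\alpha\le2,\end{cases}\qquad\text{where }\ \beta_\alpha=\frac{2\,\Gamma((\alpha+1)/2)}{\sqrt\pi\,\Gamma(\alpha/2)} .$$

**Remark 3.2.** The rate is $\sqrt{2\nu}$ for the standard normal and slash laws, and $(2\sqrt d/\pi)\log\nu$ for Student's law with $d$ degrees of freedom. For a finite normal scale mixture it is $\sigma\sqrt{2\nu}$, where $\sigma$ is the smallest standard deviation in the mixture.

## 4 Optimal scores and asymptotic efficiency

For two error laws, the monotone problem has a closed solution at every order.

**Theorem 4.1.** *Let $m=\lceil\nu/2\rceil$, and let $f$ be the standard normal or the standard logistic density. Up to its values at the jumps, the only nondecreasing $\nu$-flat score with $\|\psi\|_\infty=\gamma_\nu^\uparrow$ is*
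$$\psi(x)=\frac12\sum_{k=1}^m\frac{c_k}{f(x_k)}\operatorname{sign}(x-x_k),\tag{4}$$
*with $x_k$ and $c_k$ as follows.*

*(a) In the normal case, $x_k$ and $c_k$ are the nodes and weights of the $m$-point Gauss rule for $f$. Hence $\gamma_\nu^\uparrow=\sqrt{\pi/2}\,\sum_kc_ke^{x_k^2/2}$.*

*(b) In the logistic case, with $F(x)=(1+e^{-x})^{-1}$, the numbers $F(x_k)$ and $c_k$ are the nodes and weights of the $m$-point Gauss rule for the uniform law on $(0,1)$. Moreover,*
$$\gamma_\nu^\uparrow=2\Big(1+\frac12+\dots+\frac1m\Big).$$

For $m=1$, (4) is the score of the median. For normal errors and $\nu=3,4$, it is $\sqrt{\pi e/2}\,\operatorname{sign}(x)\mathbf 1_{\{|x|>1\}}$. The normal sensitivities for $m=1,2,3$ are $1.253$, $2.066$ and $2.708$.

**Theorem 4.2.** *In case (c) of Theorem 3.1, assume that $Eu_1^2<\infty$. Let $\psi_\nu$ be nondecreasing and $\nu$-flat, with $\|\psi_\nu\|_\infty=O(\tau_\nu)$. Then $\psi_\nu(x)\to x$ for every $x$, and $E\psi_\nu^2(u_1)\to Eu_1^2$.*

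In particular, at the normal law the efficiency of the most robust monotone flat score tends to one as $\nu\to\infty$. For $\nu\le2$ it is $2/\pi$.

## 5 Concluding Remarks

The corrected estimator of Boente and Rodriguez (2006) accepts, at every order, regular scores with sensitivity arbitrarily close to the value $1/(2f(0))$ of the median. In case (c) of Theorem 3.1, dropping the correction therefore multiplies the least sensitivity by a factor asymptotic to $2f(0)\tau_\nu$. This loss occurs even though $f$ is known. Flatness is tied to $f$, whereas the correction does not require knowing it. Our bounds concern the uncorrected estimator and do not apply to local polynomial $M$-estimators.

Flatness also matters for estimating $\varphi$ itself. Let $K_*$ be a compactly supported kernel of order $\nu$, and let $\theta_h$ be the root near $\varphi(t)$ of
$$\int K_*(v)\Lambda(\varphi(t-hv)-\theta)\,dv=0.$$
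Taylor's formula and the implicit function theorem give
$$\theta_h-\varphi(t)=\frac{(-h)^\nu}{\nu!}\,D_\nu\varphi(t)\int v^\nu K_*(v)\,dv+o(h^\nu).$$
So the $M$-smoother has the leading bias of the linear smoother, for all $\varphi$, exactly when $\psi$ is $\nu$-flat. The proportionality of robust and classical optimal bandwidths used in Section 5 of Boente and Rodriguez (2006) rests on this equality of biases. For $\nu>2$ and a score that is not flat, the plug-in rule should estimate $D_\nu\varphi$, which is what the uncorrected estimator does.

We do not know whether Theorem 3.1 holds for every smooth symmetric density.

## P Appendix: Proofs

**Proof of Theorem 2.1.** Let $B_n(\theta)=\sum_iw_{ni}^{(\nu)}\psi(y_i-\theta)$ and $\Gamma_\theta(s)=\Lambda(\varphi(s)-\theta)$, with $\theta$ in a compact neighborhood of $\varphi(t)$. Replacing the sum by an integral and integrating by parts gives, uniformly in $\theta$,
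$$EB_n(\theta)=\int K(v)\Gamma_\theta^{(\nu)}(t-hv)\,dv+O(n^{-1}h^{-\nu-1}).$$
The remainder is $o(1/r_n)$. The process $Z_n=r_n(B_n-EB_n)$ and its first two derivatives in $\theta$ have bounded variances. By Sobolev's inequality, $\sup|Z_n|+\sup|Z_n'|=O_p(1)$. In the same way, the denominator of $T_n$ equals
$$\int K(v)\Lambda'\big(\varphi(t-hv)-\widehat\varphi(t)\big)\,dv+O_p((nh)^{-1/2}).$$
This proves the convergence in (a).

Flatness gives $D_\nu\varphi=\varphi^{(\nu)}$ by the chain rule. Conversely, $\varphi(s)=c\,e^{s-t}$ gives $D_\nu\varphi(t)=\sum_{j=1}^\nu S(\nu,j)\lambda_jc^j$, where the Stirling numbers $S(\nu,j)$ are positive. This equals $c$ for all $c$ only under (1).

In (b), the same expansions give $r_n(T_n-\varphi^{(\nu)}(t))=Z_n(\varphi(t))+o_p(1)$, and Lindeberg's theorem applies. □

**Lemma P.1.** *Normal scale mixtures and symmetric infinitely divisible laws satisfy **E.1** and **E.2**.*

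**Proof.** For an infinitely divisible law with Lévy measure $\Pi$, take
$$Q(\omega)=\frac{\sigma^2\omega^2}2+\int_{|x|\le1}(1-\cos\omega x)\,d\Pi(x).$$
Then $U$ is a compound Poisson characteristic function, and $U^{\pm1}$ are exponentials of transforms of finite signed measures. Inequality (3) follows from $(1-\cos ax)(1-\cos bx)\ge0$.

Now let $W(\omega)=Ee^{-S\omega^2/2}$. Choose $s$ with $P(S<s)>0$, and put $e^{-Q(\omega)}=E_se^{-S\omega^2/2}$, where $E_s$ denotes expectation given $S\le s$. The Cauchy–Schwarz inequality, followed by Chebyshev's inequality for two decreasing functions of $S$, gives
$$e^{-Q(a+b)-Q(a-b)}\ge\big(E_se^{-S(a^2+b^2)/2}\big)^2\ge e^{-2Q(a)-2Q(b)}.$$
Also
$$U(\omega)=P(S\le s)+e^{Q(\omega)-s\omega^2/2}\,E\big[e^{-(S-s)\omega^2/2}\mathbf 1_{\{S>s\}}\big].$$
The function $e^{Q(\omega)-s\omega^2/2}$ and its derivative decay at a Gaussian rate, so it is the transform of an integrable function. Thus $U$ is a positive constant plus a nonnegative transform of an integrable function. Wiener's lemma gives the assertion for $1/U$. □

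We now fix notation for the remaining proofs, in which **E.1** and **E.2** are assumed. Constants $C$ do not depend on $\nu$. Write $\widehat g(\omega)=\int e^{i\omega x}g(x)\,dx$ and
$$\tau=\tau_\nu,\qquad W_\nu(x)=W(x/\tau),\qquad Q_\nu(x)=Q(x/\tau).$$
Since $U$ is real and continuous, $U(0)=1$, and $U^{\pm1}$ are bounded, $W$ is comparable to $e^{-Q}$. Let $\mu$ be the signed measure with transform $U$, and let $\mu_\nu$ be its image under $x\mapsto x/\tau$.

Let $\mathcal P_\nu$ be the space of complex polynomials of degree less than $\nu$, and let $\mathcal K_\nu$ be its reproducing kernel in $L^2(W^2d\omega)$. By Plancherel's theorem, (2) says that $\tau_\nu=\pi\mathcal K_\nu(0,0)$. Put
$$k_\nu(z,w)=\frac{\mathcal K_\nu(z/\tau,w/\tau)}{\mathcal K_\nu(0,0)},\qquad\|P\|_\nu^2=\int|P|^2W_\nu^2 .$$
Then $k_\nu/\pi$ is the reproducing kernel of $(\mathcal P_\nu,\|\cdot\|_\nu)$.

We use two known facts. First, if the moment problem for $W^2d\omega$ is indeterminate, then $\mathcal K_\nu(z,z)$ is bounded in $\nu$, locally uniformly in $z\in\mathbb C$. If it is determinate, then $\mathcal K_\nu(0,0)\to\infty$, because there is no atom at $0$ (Akhiezer, 1965, Chapter 2). This proves the last sentence of Theorem 3.1.

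Second, Theorem 1.2 of Eichinger, Lukić and Simanek (2021) applies to any determinate measure at a point where it has a continuous positive density. Since $W(0)=1$, it gives in the determinate case
$$k_\nu(z,w)\to\frac{\sin(z-\bar w)}{z-\bar w}\qquad\text{locally uniformly on }\mathbb C^2.\tag{P.1}$$
In both cases, $k_\nu(z,z)$ is locally bounded, uniformly in $\nu$. We denote by $PW$ the space of transforms of functions in $L^2[-1,1]$. Its reproducing kernel is the limit in (P.1) divided by $\pi$.

**Lemma P.2.** *Let $P_\nu\in\mathcal P_\nu$ satisfy one of the following conditions:*

*(i) $\|P_\nu\|_\nu\le1$;*

*(ii) $|P_\nu(x)|\le(1+|x|)^de^{Q_\nu(x)}$ on $\mathbb R$, for a fixed integer $d\ge0$.*

*Then $|P_\nu(z)|\le C$ for $|z|\le r$, where $C$ depends only on $f$, $d$ and $r$. If $\tau_\nu\to\infty$, every locally uniform limit along a subsequence is the transform of a distribution supported in $[-1,1]$.*

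**Proof.** Under (i), $|P_\nu(z)|^2\le k_\nu(z,z)/\pi$. More generally,
$$\Big|\sum_j\bar c_jP_\nu(z_j)\Big|\le\Big\|\sum_jc_jk_\nu(\cdot,z_j)/\pi\Big\|_\nu .$$
By (P.1), a limit satisfies the same inequalities with the kernel of $PW$. Hence it belongs to $PW$.

Under (ii), write $P_\nu=L_\nu+V\widetilde P_\nu$, where $V(z)=z(z-1)\cdots(z-d)$ and $L_\nu$ interpolates $P_\nu$ at $0,\dots,d$. The coefficients of $L_\nu$ are bounded, because $\tau\ge\tau_1$. Outside the $\eta$-neighborhood of the nodes, $|\widetilde P_\nu(x)|W_\nu(x)\le C_\eta/(1+|x|)$. By case (i), this neighborhood contributes at most $C\eta\|\widetilde P_\nu\|_\nu^2$ to $\|\widetilde P_\nu\|_\nu^2$. Taking $\eta$ small shows that $\|\widetilde P_\nu\|_\nu$ is bounded. Now apply case (i) to $\widetilde P_\nu$. Multiplying by $V$ and adding a polynomial preserve the support property. □

The next lemma is the Bernstein inequality on which both halves of the main proof rest.

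**Lemma P.3.** *Let $q(x)=Q_\nu(x)+\log(1+x^2)$ and $N(P)=\sup_{\mathbb R}|P|e^{-q}$. For all $\nu$, all $P\in\mathcal P_\nu$ and all real $x$,*
$$|Pe^{-Q_\nu}|(x)+|(Pe^{-Q_\nu})'|(x)\le C\,N(P)\,(1+x^2),\qquad N(P)\le C\|P\|_\nu .\tag{P.2}$$

**Proof.** The function $\log(1+x^2)$ satisfies (3), so $q$ does too. Dividing (3) by $b^2$ and letting $b\to0$ gives $q''\le q''(0)\le A$, with $A$ independent of $\nu$.

Let $\mathcal V$ be the set of functions $v=\ell^{-1}\log|R|$ with $v\le q$ on $\mathbb R$, where $\ell\ge1$ is an integer and $R\neq0$ is a real polynomial of degree at most $\ell(\nu-1)$. Put
$$M_1=\sup_{v\in\mathcal V}v(i),\qquad M_2=\sup_{v\in\mathcal V}\ \sup_{|z|\le2}v(z).$$
Both are finite, since $|R(z)|\le(1+2|z|)^{\deg R}\max_{[-1,1]}|R|$. We show that they are bounded in $\nu$.

*Step 1.* Fix $v\in\mathcal V$ and $a\in\mathbb R$. The polynomial $\widetilde R(z)=e^{-2\ell q(a)}R(a+z)R(a-z)$ is real, and (3) shows that $\widetilde v=(2\ell)^{-1}\log|\widetilde R|$ belongs to $\mathcal V$. Since $\widetilde v(iy)=v(a+iy)-q(a)$, we obtain
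$$v(a+i)\le q(a)+M_1,\qquad v(a+iy)\le q(a)+M_2\quad(|y|\le2).\tag{P.3}$$

*Step 2.* Each $v\in\mathcal V$ is subharmonic and is at most $2A$ on $[-2,2]$. The maximum principle in the upper half of the disc $|z|\le2$ gives
$$M_1\le\vartheta M_2+2A,\tag{P.4}$$
where $\vartheta<1$ is the harmonic measure of the semicircle at $i$.

*Step 3.* We prove that $M_2\le M_1+C$. Fix $v=\ell^{-1}\log|R|\in\mathcal V$ and $z_0=x_0+iy_0$ with $|z_0|\le2$. By symmetry we may take $y_0\ge0$.

If $R$ has nonreal zeros, reflect those in the upper half-plane to the lower one. This preserves $|R|$ on $\mathbb R$ and does not decrease $|R(z_0)|$. Write the result as $R_1+iR_2$, with $R_1,R_2$ real polynomials. By the Hermite–Biehler theorem, they have only real zeros. Both are bounded by $|R|$ on $\mathbb R$, and one of them has modulus at least $|R(z_0)|/2$ at $z_0$. So, at the cost of $\log2$ in $v(z_0)$, we may assume that $R$ has only real zeros $s_1\le s_2\le\cdots$. Then $v(z_0)\le v(z_1)$, where $z_1=x_0+2i$.

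Let $P\in\mathcal P_\nu$ have the zeros $s_\ell,s_{2\ell},\dots$, and normalize it by $\log|P(z_1)|=v(z_1)$. If $Z(x)$ counts the zeros of $R$ in $(-\infty,x]$, then $\Delta=\lfloor Z/\ell\rfloor-Z/\ell$ satisfies $|\Delta|\le1$. In the upper half-plane,
$$\Big|\frac{P'}{P}(z)-\frac{R'}{\ell R}(z)\Big|=\Big|\int\frac{d\Delta(x)}{z-x}\Big|=\Big|\int\frac{\Delta(x)\,dx}{(z-x)^2}\Big|\le\frac{\pi}{\operatorname{Im}z}.$$
Integrate this from $z_1$ up to height $2+|a|$, then horizontally, and then down to $a+i$. We get
$$\log|P(a+i)|\le v(a+i)+7\log(1+|a|)+C .$$
By (P.3), $|P(a+i)|\le Ce^{M_1}(1+|a|)^9e^{Q_\nu(a)}$ for all real $a$. Lemma P.2(ii), applied to $P(\cdot+i)$, gives $e^{v(z_1)}=|P(z_1)|\le Ce^{M_1}$. Hence $M_2\le M_1+C$, and (P.4) yields $M_2\le C$.

*Step 4.* We finish with a standard Cauchy estimate, as in Ameur and Ortega-Cerdà (2012). Let $P\in\mathcal P_\nu$ be real with $N(P)=1$. By (P.3) and $q''\le A$, the entire function
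$$z\mapsto P(a+z)e^{-q(a)-q'(a)z}$$
is bounded by $e^{M_2+A/2}$ on $|z|\le1$. Its derivative at $0$ is $(Pe^{-q})'(a)$. Treating real and imaginary parts separately, we obtain $|(Pe^{-q})'|\le CN(P)$ for every $P\in\mathcal P_\nu$. This gives the first inequality in (P.2).

It also shows that $|P|e^{-q}\ge N(P)/2$ on an interval of length $1/C$. Since $e^{-q}\le CW_\nu$, the second inequality follows. □

**Proof of Theorem 3.1.** *Duality.* A nondecreasing score has the form $\psi(x)=\frac12\int\operatorname{sign}(x-s)\,d\xi(s)$, up to its values at jumps, where $\xi$ is a finite symmetric positive measure. We have $\|\psi\|_\infty=\xi(\mathbb R)/2$ and $\Lambda'=f*\xi$. Hence $\psi$ is $\nu$-flat if and only if
$$\int g\,d\xi=\int g\,dx\qquad\text{for all }g\in\mathcal G_\nu:=\operatorname{span}_{\mathbb R}\{f,f',\dots,f^{(\nu-1)}\}.\tag{P.5}$$
Let $b_\nu=\sup\{\int g:g\in\mathcal G_\nu,\ g\le1\}$, and suppose that it is finite. Then $\int g\le b_\nu\|g^+\|_\infty$ on $\mathcal G_\nu\subset C_0(\mathbb R)$. By the Hahn–Banach and Riesz theorems, (P.5) has a positive solution of mass at most $b_\nu$, and we may symmetrize it. Thus
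$$\gamma_\nu^\uparrow\le b_\nu/2 .\tag{P.6}$$

*An a priori bound.* Take $g\in\mathcal G_\nu$ with $g\le1$ and $\int g>0$, and put $G(x)=g(\tau x)$. Then $\widehat G=PW_\nu$ for some $P\in\mathcal P_\nu$, and $P(0)=\tau^{-1}\int g$. We claim that
$$N(P)\le C .\tag{P.7}$$

Let the supremum $N=N(P)$ be attained at $x_0$, and put $M=(1+x_0^2)^{1/2}$. Let $G_1$ be the convolution of $G$ with the $N(0,M^{-2})$ density. Then $G_1\le1$ and $\int G_1>0$. Moreover, $G_1=\mu_\nu*G_0$, where
$$\widehat G_0(x)=P(x)e^{-Q_\nu(x)}e^{-x^2/(2M^2)} .$$
By **E.1**, the norms $\|G_0\|_1$ and $\|G_1\|_1$ are comparable. Evaluation at $x_0$, and (P.2) with Plancherel's theorem, give respectively
$$\|G_0\|_1\ge e^{-1/2}NM^2,\qquad\|xG_0\|_2\le CNM^{5/2}.$$
By the Cauchy–Schwarz inequality, $\int_{|x|>rM}|G_0|\le Cr^{-1/2}\|G_0\|_1$ for every $r>0$. Therefore
$$\int_{|x|>2rM}|G_1|\le C\Big(r^{-1/2}+|\mu|\{|x|>r\tau_1\}\Big)\|G_1\|_1\le\tfrac14\|G_1\|_1$$
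for a large $r$ that depends only on $f$. The two properties $\int G_1>0$ and $G_1\le1$ now give
$$\|G_1\|_1\le2\int G_1^+\le8rM+\tfrac12\|G_1\|_1 .$$
So $NM^2\le CM$. Since $M\ge1$, (P.7) follows.

As $P(0)\le N(P)$, we get $b_\nu\le C\tau_\nu$, which is the bound in (a). If $\tau_\nu$ is bounded, the solutions of (P.5) constructed above have bounded masses. A vague limit point satisfies (P.5) for every $\nu$, because $\mathcal G_\nu\subset C_0(\mathbb R)$. This proves (b).

*Regular scores.* Fix $\nu$. Put $\mathcal L\rho=(\int f^{(j)}\rho)_{0\le j<\nu}$ and $e=(1,0,\dots,0)$. The derivatives of $f$ are linearly independent, so $\mathcal L$ has a linear right inverse $\mathcal S:\mathbb R^\nu\to C_c^\infty$.

For $\rho_r(x)=e^{-x^2/r^2}$ we have $\mathcal L\rho_r\to e$ as $r\to\infty$. Hence, for large $r$, the Schwartz function $\rho_*=\rho_r+\mathcal S(e-\mathcal L\rho_r)$ is strictly positive and satisfies $\mathcal L\rho_*=e$. Given a solution $\xi$ of (P.5), choose nonnegative $\xi_j\in C_c^\infty$ with $\int\xi_j\le\xi(\mathbb R)$ and $\mathcal L\xi_j\to e$. For $0<\epsilon<1$ and large $j$, the function
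$$(1-\epsilon)\big(\xi_j+\mathcal S(e-\mathcal L\xi_j)\big)+\epsilon\rho_*$$
is a strictly positive Schwartz solution of (P.5). Symmetrizing it, and letting $j\to\infty$ and then $\epsilon\to0$, completes the proof of (a).

*Upper bound in (c).* Choose $g_\nu\in\mathcal G_\nu$ with $g_\nu\le1$ and $\int g_\nu>\max(0,b_\nu-1)$. Define $G_\nu$ and $P_\nu$ as above. By (P.7) and Lemma P.2, every subsequence has a further subsequence along which $P_\nu\to\widehat T$, where $T$ is a distribution supported in $[-1,1]$.

Since $W_\nu\to1$ pointwise and $|P_\nu W_\nu|\le C(1+x^2)$, we have $G_\nu\to T$ as tempered distributions. Let $\chi\in C_c^\infty$ be nonnegative and equal to one near $[-1,1]$. Then
$$\lim\frac{b_\nu}{\tau_\nu}=\widehat T(0)=T(\chi)=\lim\int G_\nu\chi\le\int\chi .$$
The last integral can be made arbitrarily close to $2$. By (P.6), $\limsup\gamma_\nu^\uparrow/\tau_\nu\le1$.

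*Lower bound in (c).* Let $\psi_\nu$ be $\nu$-flat with $\|\psi_\nu\|_\infty=O(\tau_\nu)$. Let $\Psi$ be a weak-$*$ limit point in $L^\infty$ of $\Psi_\nu(x)=\psi_\nu(\tau x)/\tau$. We show that $\Psi(x)=x$ almost everywhere on $(-1,1)$.

If $\widehat{G}=PW_\nu$ with $P\in\mathcal P_\nu$, then $G$ is a linear combination of the functions $f^{(j)}(\tau x)$, $j<\nu$. Condition (1) gives
$$\int\Psi_\nu G=-iP'(0).\tag{P.8}$$

Fix a nonzero $G\in C_c^\infty(-1,1)$, and put $H(z)=(1+z^2)^2\widehat G(z)\in PW$. Finite combinations of reproducing kernels are dense in $PW$. So (P.1) and a diagonal argument give $H_\nu\in\mathcal P_\nu$ such that $\|H_\nu\|_\nu$ is bounded and $H_\nu\to H$ locally uniformly.

By Hurwitz's theorem, for large $\nu$ the polynomial $H_\nu$ has a monic quartic factor that converges to $(1+z^2)^2$. Let $P_\nu$ be the quotient. Then $P_\nu\to\widehat G$ locally uniformly on $|\operatorname{Im}z|<1$. Applying (P.2) to $H_\nu$ gives
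$$|P_\nu e^{-Q_\nu}|+|(P_\nu e^{-Q_\nu})'|\le\frac{C}{1+x^2}\qquad\text{on }\mathbb R .$$
Thus $P_\nu e^{-Q_\nu}\to\widehat G$ in $L^2$, with derivatives bounded in $L^2$. By Carlson's inequality $\|g\|_1^2\le C\|\widehat g\|_2\|\widehat g\,'\|_2$, the inverse transforms converge to $G$ in $L^1$.

The measures $\mu_\nu$ form a bounded approximate identity. Hence the functions $G_\nu$ with $\widehat G_\nu=P_\nu W_\nu$ also converge to $G$ in $L^1$. Passing to the limit in (P.8), we find
$$\int\Psi G=-i\widehat G'(0)=\int xG(x)\,dx .$$
So $\Psi(x)=x$ almost everywhere on $(-1,1)$, and $\|\Psi\|_\infty\ge1$. The argument applies along any subsequence, which proves $\liminf\gamma_\nu/\tau_\nu\ge1$.

If the $\psi_\nu$ are nondecreasing, it follows that $\Psi_\nu(x)\to x$ at every point of $(-1,1)$. If also $\|\Psi_\nu\|_\infty\to1$, monotonicity gives uniform convergence on $\mathbb R$ to Huber's score. □

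**Proof of Theorem 4.1.** We use Markov's extremal argument for Gauss rules (see Karlin and Studden, 1966). Put $s=x$ in the normal case and $s=F(x)$ in the logistic case. In both cases, $f^{(j)}/f$ is a polynomial of exact degree $j$ in $s$. Let $\eta$ be the image of the measure $f\,d\xi$ under $x\mapsto s$.

By symmetry, $\nu$-flatness is equivalent to $2m$-flatness. By (P.5), this means that the moments of $\eta$ up to order $2m-1$ are those of the normal law, or of the uniform law on $(0,1)$, respectively. We must minimize $\xi(\mathbb R)=\int\rho\,d\eta$, where
$$\rho(s)=\sqrt{2\pi}\,e^{s^2/2}\qquad\text{or}\qquad\rho(s)=\frac1s+\frac1{1-s}.$$

In both cases $\rho^{(2m)}>0$. Let $p$ be the polynomial of degree less than $2m$ that matches $\rho$ and $\rho'$ at the Gauss nodes $s_k$. The interpolation remainder formula gives $\rho\ge p$, with equality only at the nodes. Hence
$$\int\rho\,d\eta\ge\int p\,d\eta=\sum_kc_k\rho(s_k).$$
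Equality forces $\eta$ to be carried by the nodes, and the moment conditions then determine its weights. This gives (4).

In the logistic case, let $L_j$ be the Legendre polynomials on $[0,1]$ with $L_j(0)=1$. By symmetry and exactness of the rule,
$$\gamma_\nu^\uparrow=\sum_k\frac{c_k}{s_k}=\int_0^1\frac{1-L_m(s)}{s}\,ds .$$
The Christoffel–Darboux formula gives $(L_{j-1}-L_j)/s=(2/j)\sum_{l<j}(2l+1)L_l$, whose integral is $2/j$. Summing over $1\le j\le m$ finishes the proof. □

**Proof of Corollary 3.1.** If $\alpha<1$, then $\int(1+\omega^2)^{-1}\log W(\omega)\,d\omega>-\infty$. By Krein's criterion (Akhiezer, 1965), the moment problem is indeterminate, and Theorem 3.1(b) applies.

For $\alpha\ge1$ we first prove a comparison principle. Let $W$ and $\widetilde W$ both satisfy our assumptions, with $W\le C\widetilde W$ and $\widetilde\tau_\nu\to\infty$. By (2), $\widetilde\tau_\nu\le C^2\tau_\nu$. We claim that $\limsup\widetilde\tau_\nu/\tau_\nu\le1$.

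Suppose that $\widetilde\tau_\nu/\tau_\nu\to\rho>1$ along a subsequence. The polynomials $\widetilde k_\nu(z\widetilde\tau_\nu/\tau_\nu,0)$ have bounded norms $\|\cdot\|_\nu$. By (P.1), they converge to $\sin(\rho z)/(\rho z)$, which is the transform of the uniform law on $[-\rho,\rho]$. This contradicts Lemma P.2.

Replacing $W(\omega)$ by $W(s\omega)$ multiplies $\tau_\nu$ by $s$. If $-\log W$ and $-\log\widetilde W$ are both asymptotic to $|c\omega|^\alpha$, then for every $s>1$,
$$C^{-1}\widetilde W(s\omega)\le W(\omega)\le C\,\widetilde W(\omega/s).$$
So $\widetilde\tau_\nu\to\infty$ implies $\tau_\nu\sim\widetilde\tau_\nu$, and it suffices to treat one law for each $\alpha$.

For $\alpha=1$, take the logistic law, for which $W(\omega)=\pi\omega/\sinh\pi\omega$ and $c=\pi$. Theorems 4.1(b) and 3.1 give $\tau_\nu\sim2\log\nu$.

For $1<\alpha\le2$, take $W(\omega)=e^{-|\omega|^\alpha}$. The Christoffel function asymptotics for Freud weights (Levin and Lubinsky, 2001, Theorem 1.25), evaluated at the origin, read
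$$\mathcal K_\nu(0,0)\sim\frac{\alpha}{\pi(\alpha-1)}\,\frac{\nu}{a_\nu},\qquad a_\nu=(\nu/\beta_\alpha)^{1/\alpha}.$$
Multiplying by $\pi$ gives the result. □

**Proof of Theorem 4.2.** Let $\xi_\nu$ and $\Lambda_\nu$ correspond to $\psi_\nu$. Condition (P.5) says that
$$\frac1{2\pi}\int p\,W\widehat\xi_\nu\,d\omega=p(0)\qquad\text{for all }p\in\mathcal P_\nu .$$
Put $k(\omega)=\mathcal K_\nu(\omega,0)/\mathcal K_\nu(0,0)$. This polynomial is even, has only real zeros by the Christoffel–Darboux formula, and satisfies $\|kW\|_2^2=\pi/\tau$. By (P.1), its smallest positive zero is asymptotic to $\pi/\tau$. So, for large $\nu$, $k(iy)\ge(1+\tau^2y^2)/C$ for all $y>0$.

Take
$$p(\omega)=\frac{y^2}{y^2+\omega^2}\Big(1-\frac{k(\omega)}{k(iy)}\Big)\in\mathcal P_\nu .$$
By Parseval's formula,
$$J_\nu(y):=y\int_0^\infty e^{-y\theta}d\Lambda_\nu(\theta)=\frac1{2\pi}\int\frac{y^2}{y^2+\omega^2}\,W\widehat\xi_\nu\,d\omega .$$
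Subtract the identity for $p$, and use $|\widehat\xi_\nu|\le C\tau$ and the Cauchy–Schwarz inequality. This gives
$$|J_\nu(y)-1|\le C\,\frac{1+(\tau y)^{1/2}}{1+\tau^2y^2}.$$
The continuity theorem for Laplace transforms now yields $\Lambda_\nu(\theta)\to\theta$. Also $\Lambda_\nu(\theta)\le e\,\theta J_\nu(1/\theta)\le C\theta$ for $\theta>0$.

Fix $b$ with $P(|u_1|\le b)>0$. For $\theta\ge b$, monotonicity gives
$$\Lambda_\nu(\theta)=\tfrac12E\big[\psi_\nu(u_1+\theta)-\psi_\nu(u_1-\theta)\big]\ge P(|u_1|\le b)\,\psi_\nu(\theta-b).$$
Hence $|\psi_\nu(x)|\le C(1+|x|)$. By Helly's theorem, every subsequence has a pointwise convergent subsequence, with limit $\psi$ say. By dominated convergence, $\delta(x)=\psi(x)-x$ satisfies $\delta*f=0$.

The function $W$ is positive and of class $C^2$. So, for $\chi\in C_c^\infty$, the quotient $\chi/W$ is the transform of a function $r$ with $(1+|x|)r\in L^1$. Fubini's theorem gives $\delta*(f*r)=0$, and $f*r$ has transform $\chi$. As $\chi$ is arbitrary, $\delta=0$ almost everywhere, and then everywhere by monotonicity of $\psi$. Thus $\psi_\nu(x)\to x$, and dominated convergence gives $E\psi_\nu^2(u_1)\to Eu_1^2$. □

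## References

[1] Akhiezer, N. I. (1965). *The Classical Moment Problem.* Oliver and Boyd, Edinburgh.

[2] Ameur, Y. and Ortega-Cerdà, J. (2012). Beurling–Landau densities of weighted Fekete sets and correlation kernel estimates. *J. Funct. Anal.*, **263**, 1825–1861.

[3] Andrews, D. F. and Mallows, C. L. (1974). Scale mixtures of normal distributions. *J. Royal Statist. Soc.*, Ser. B, **36**, 99–102.

[4] Bang, T. (1953). The theory of metric spaces applied to infinitely differentiable functions. *Math. Scand.*, **1**, 137–152.

[5] Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā*, **8**, 1–14.

[6] Boente, G., Fraiman, R. and Meloche, J. (1997). Robust plug-in bandwidth estimators in nonparametric regression. *J. Statist. Plann. Inference*, **57**, 109–142.

[7] Boente, G. and Rodriguez, D. (2006). Robust estimators of high order derivatives of regression functions. *Statist. Probab. Lett.*, **76**, 1335–1344.

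[8] Dette, H. and Zhigljavsky, A. (2021). Reproducing kernel Hilbert spaces, polynomials and the classical moment problems. arXiv:2101.11968.

[9] Eichinger, B., Lukić, M. and Simanek, B. (2021). An approach to universality using Weyl m-functions. arXiv:2108.01629.

[10] Fan, J., Hu, T.-C. and Truong, Y. K. (1994). Robust non-parametric function estimation. *Scand. J. Statist.*, **21**, 433–446.

[11] Ganzburg, M. I. (2021). Asymptotics of sharp constants in Markov–Bernstein–Nikolskii type inequalities with exponential weights. arXiv:2103.09371.

[12] Gilbert, B. (1998). The multi-tanh principle: a tutorial overview. *IEEE J. Solid-State Circuits*, **33**, 2–17.

[13] Hampel, F. R. (1974). The influence curve and its role in robust estimation. *J. Amer. Statist. Assoc.*, **69**, 383–393.

[14] Härdle, W. and Gasser, T. (1985). On robust kernel estimation of derivatives of regression functions. *Scand. J. Statist.*, **12**, 233–240.

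[15] Kamath, G., Mouzakis, A., Regehr, M., Singhal, V., Steinke, T. and Ullman, J. (2023). A bias-accuracy-privacy trilemma for statistical estimation. arXiv:2301.13334.

[16] Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics.* Interscience, New York.

[17] Koehler, F. and Wu, B. (2025). Constructive approximation under Carleman's condition, with applications to smoothed analysis. arXiv:2512.04371.

[18] Levin, E. and Lubinsky, D. S. (2001). *Orthogonal Polynomials for Exponential Weights.* Springer, New York.

[19] Lubinsky, D. S. (2007). A survey of weighted approximation for exponential weights. arXiv:math/0701099.

[20] Nazarov, F., Sodin, M. and Volberg, A. (2004). Lower bounds for quasianalytic functions, I. How to control smooth functions. *Math. Scand.*, **95**, 59–79.
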